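\documentclass[letterpaper,11pt]{amsart}
\title{The Value of Sampling Times in Conjunctive Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\exit}{\mathrm{Exit}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tZ}{\widetilde{Z}}

\begin{document}

\begin{abstract}
Mutation rates in a continuous time conjunctive Bayesian network are
usually estimated from genotypes sampled at unrecorded, exponentially
distributed times. We ask how many such genotypes are worth one whose
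sampling time is known, and we give bounds that hold for all posets and
all rates. For the rate of a mutation without successors, the answer is
at most $2\zeta(3)=2.404\ldots$, and this constant is optimal. For a
mutation with $d-1$ successors it is at most $1+\sqrt{2d}$, and for an
arbitrary smooth function of the $n$ rates it is $O(n)$. Both orders are
attained. On average over the mutations it is $O(\log n)$. The proofs
rest on an integration by parts along the critical paths of the poset.
For four published cancer and HIV posets, it follows that sampling times
cannot halve the asymptotic standard error of any rate.
\end{abstract}

\maketitle

\section{Introduction}

A tumor is typically sequenced once, long after it began to grow. The
sequence shows which mutations have become established, but not how much
time they had to do so. In HIV infection, the start of therapy provides a
natural origin for the evolution of drug resistance, and the age of the
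process is sometimes on record. It is therefore useful to know how much
is lost when this age is missing.

\citet{BS} modeled both situations by the continuous time conjunctive
Bayesian network (CT-CBN), a waiting time version of the discrete model
of \citet{BES}. A poset prescribes which mutations must precede which,
and each mutation appears at its own rate once it is permitted. In their
censored model, the genotype is read at an unobserved exponential time.
This convention was adopted in much later work
\citep{Gerstung,Schill}. They also mentioned the variant in which the
sampling time is observed. It was developed by \citet{Montazeri} as the
observed time CBN (OT-CBN), and it outperformed the censored model in
their simulations. For the larger class of mutual hazard networks,
\citet{Gotovos} showed that undated genotypes can fail to determine the
parameters already for two mutations. They proposed to recover the
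sampling time from additional, independent mutations.

These results show that sampling times help. In this paper, we ask how
much they can help. We are not aware of an earlier bound that is uniform
in the rates, and it is not clear beforehand that one exists. The
standard way to bound the information in a Markov chain is to reveal its
whole path \citep[see, e.g.,][]{PK}. But even for a single mutation, the
ratio of the information in the path to that in the undated genotype is
unbounded.

We measure the value of the sampling times by the factor by which they
reduce the asymptotic variance of an efficient estimator, and we call
this factor the gain. The largest possible gain for one rate is of order
$\sqrt d$, where $d-1$ is the number of successors of the mutation. It is
exactly $2\zeta(3)$ if there are none. The largest possible gain for a
function of $n$ rates is of order $n$. Such large gains are exceptional,
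because in every model the average gain is $O(\log n)$.

Our main tool combines two known ideas. The derivative of a completion
time with respect to the individual waiting times is carried by the
critical path, as in perturbation analysis \citep{Glasserman}. A score
function can be written as the conditional expectation of a divergence,
as in statistical applications of Malliavin calculus \citep{Gobet}; for
the corresponding integration by parts in jump times, see \citet{CP}.
Together they allow us to spread the effect of changing one rate over the
later mutations.

We define the two models and the gain in Section~2. In Section~3, the
discrete CBN is used to bound the information in an undated genotype from
below. Section~4 contains the upper bounds on the gain, and Section~5
shows that chains attain their orders. We consider cancer and HIV posets
in Section~6 and discuss the scope of the results in Section~7.

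\section{Censored and Observed Time Conjunctive Bayesian Networks}

In this section, we fix notation and collect some elementary facts. Let
$P$ be a poset on $[n]$, labeled so that $j\prec k$ implies $j<k$, and let
$\pa(k)=\{j:j\prec k\}$. For an order ideal $S$, we write $\exit(S)$ for
the set of minimal elements of $P\setminus S$. Given independent waiting
times $Z_k\sim\Exp(\lambda_k)$ with positive rates, put
\[
  Y_k=\max_{j\prec k}X_j,\qquad X_k=Y_k+Z_k,
\]
where an empty maximum is zero. Thus mutation $k$ is permitted from time
$Y_k$ on and occurs at time $X_k$. The genotype at time $t$ is
$G_t=\{k:X_k\le t\}$.

The sampling time $T$ is exponential and independent of $Z$. We use its
mean as the unit of time, so that $T\sim\Exp(1)$, and we set $G=G_T$. One
observation consists of $G$ in the censored CT-CBN and of $(G,T)$ in the
OT-CBN.

Let $I$, $K$, and $K_t$ be the Fisher information matrices of $G$,
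$(G,T)$, and $G_t$ with respect to
$(\log\lambda_1,\dots,\log\lambda_n)$. We write $I(a)=a^\top Ia$, and
similarly for $K$ and $K_t$. Then
\[
  I(a)\le K(a)=\int_0^\infty e^{-t}K_t(a)\,dt .
\]
We will see that $I$ is positive definite. For a smooth function of the
log-rates with gradient $c\ne0$, the \emph{gain} is
\[
  \rho(c)=\frac{c^\top I^{-1}c}{c^\top K^{-1}c}\ \ge\ 1 .
\]
Asymptotically, $\rho(c)N$ undated genotypes estimate the function as
precisely as $N$ dated ones. We write $\rho_i$ for the gain of
$\lambda_i$, all other rates being unknown. If the mean of $T$ is unknown
and the ratios of the rates to the sampling rate are of interest, then
only the denominator increases. So our upper bounds cover that case, too.

Throughout, we use the abbreviations
\[
  \mu_k=1+\lambda_k,\qquad \theta_k=\lambda_k/\mu_k,\qquad
  f_k=\Prob(k\in G)=\bbe[e^{-X_k}],\qquad v_k=f_k/\mu_k .
\]
Note that $f_i\ge f_k$ if $i\preceq k$. For a function $F$ of $Z$, let
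\[
  \bbe_k[F]=\bbe[F\mid k\in G]=\bbe[e^{-X_k}F]/f_k .
\]
We need two facts.
\begin{enumerate}
\item[(F1)] Under $\bbe_k$, the variable $\mu_kZ_k$ is standard
exponential and independent of the other waiting times. The $Z_j$ with
$j\succ k$ keep their original joint distribution.
\item[(F2)] Regard sampling as an additional event of rate one, permitted
from time zero. Given the order of all $n+1$ events, the gaps between
them are independent and exponential. The rate of each gap is the total
rate of the events that are permitted and have not yet occurred.
\end{enumerate}
The first holds because $e^{-X_k}=e^{-Y_k}e^{-Z_k}$. The second is the
jump chain description of a Markov chain.

If $k$ is not minimal, let $k^-$ be its last predecessor to occur, so
that $Y_k=X_{k^-}$. Ties have probability zero and are broken by label.
The \emph{critical path} of $k$ is the random chain
$\gamma_k=\{k,k^-,(k^-)^-,\dots\}$, which ends in a minimal element. It
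depends only on the $Z_j$ with $j\prec k$. Writing
$\partial_j=\partial/\partial Z_j$, we have, almost surely,
\begin{equation}\label{eq:path}
  X_k=\sum_{j\in\gamma_k}Z_j,\qquad
  \partial_jX_k=\one\{j\in\gamma_k\}.
\end{equation}

\begin{ex}\label{ex:run}
Consider the poset with relations $1\prec3$, $2\prec3$, $2\prec4$ used by
\citet{BS}. We always have $\gamma_4=\{2,4\}$. The path $\gamma_3$ equals
$\{1,3\}$ if $Z_1>Z_2$ and $\{2,3\}$ if $Z_1<Z_2$. A small delay of
mutation~1 is passed on to mutation~3 only in the first case.
\end{ex}

\section{A Lower Bound from the Discrete Conjunctive Bayesian Network}

The probabilities of the censored model are sums over mutational
pathways, so $I$ is hard to handle directly. We bound it by projecting
onto the score functions of the discrete CBN,
\[
  g_i=\one\{i\in G\}-\theta_i\,\one\{\pa(i)\subseteq G\}.
\]
\citet{BS} use the correspondence between $\theta_i$ and $\lambda_i$ to
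initialize their EM algorithm. It is exact at the level of conditional
frequencies, because
\begin{equation}\label{eq:theta}
  f_i=\bbe[e^{-Z_i}]\,\bbe[e^{-Y_i}]=\theta_i\,\Prob(\pa(i)\subseteq G).
\end{equation}

\begin{prop}\label{prop:lower}
For every chain $\gamma$ in $P$ and every $a\in\rr^n$,
\[
  I(a)\ \ge\ \sum_{i\in\gamma}v_ia_i^2 .
\]
Equality holds if $\gamma=P$.
\end{prop}

\begin{proof}
By (\ref{eq:theta}), $\bbe[g_i]=0$ and
$\bbe[g_i^2]=f_i(1-\theta_i)=v_i$. If $i\prec j$, then $g_i=1-\theta_i$
whenever $g_j\ne0$, so $\bbe[g_ig_j]=0$. Under other rates $\lambda'$, the
same function $g_i$ has mean
$(\theta_i'-\theta_i)\,\Prob'(\pa(i)\subseteq G)$. Differentiating at
$\lambda'=\lambda$ gives
\begin{equation}\label{eq:cov}
  \bbe[g_i\psi_a]=v_ia_i,
\end{equation}
where $\psi_a$ is the score of $G$ in direction $a$. The claim is now
Bessel's inequality. If $P$ is a chain, there are only $n+1$ genotypes,
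and the $g_i$ span all functions of mean zero.
\end{proof}

In particular, $I$ is positive definite and
$(I^{-1})_{ii}=\max_{a\ne0}a_i^2/I(a)\le1/v_i$. Since
$(K^{-1})_{ii}\ge1/K_{ii}$, we obtain
\begin{equation}\label{eq:rho}
  \rho_i\le K_{ii}/v_i .
\end{equation}
For incomparable mutations the $g_i$ are correlated, and their covariance
is described by antichains.

\begin{prop}\label{prop:sigma}
Let $b$ be the random vector with entries
$b_i=\lambda_i\one\{i\in\exit(G)\}/f_i$, and let
\[
  \Sigma=\mathrm{diag}(1/f_1,\dots,1/f_n)+\bbe[bb^\top].
\]
Then $\Sigma_{ii}=1/v_i$, and $\Sigma-I^{-1}$ is positive semidefinite.
\end{prop}

\begin{proof}
By (\ref{eq:cov}) and the Cram\'er--Rao inequality, it suffices to show
that $\Sigma$ is the covariance matrix of $(g_i/v_i)_{i\in[n]}$. Let $x_i$
and $y_i$ be the indicators of $i\in G$ and $i\in\exit(G)$. Then
$g_i/v_i=(x_i-\lambda_iy_i)/f_i$, and the diagonal entries agree because
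$x_iy_i=0$. Let $Q$ be the rate matrix of $(G_t)$. Integrating the
forward equation against $e^{-t}$ gives
$\bbe[h(G)]=h(\emptyset)+\bbe[(Qh)(G)]$ for every function $h$. For
$h=x_ix_j$ with $i\ne j$, this reads
\[
  \bbe[x_ix_j]=\lambda_i\bbe[y_ix_j]+\lambda_j\bbe[x_iy_j].
\]
Hence
$\bbe[(x_i-\lambda_iy_i)(x_j-\lambda_jy_j)]=\lambda_i\lambda_j\bbe[y_iy_j]$,
as required.
\end{proof}

\section{Critical Paths and the Gain}

We now bound the information in a dated genotype from above. The idea is
as follows. Moving the log-rates in direction $a$ advances mutation $k$,
to first order, by
\[
  L_k=\sum_{i\in\gamma_k}a_iZ_i .
\]
The genotype $G_t$ notices this only if $X_k$ is close to $t$. Any other
family of advances $w_k$ that agrees with $L_k$ at that moment has the
same effect on $G_t$. We may therefore choose the family that disturbs
the waiting times least.

Fix $t>0$ and $a\in\rr^n$. For each $k$, let $w_k$ be a measurable
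function of $(Z_j)_{j\preceq k}$ that is locally Lipschitz in $Z_k$, with
$|w_k|$ and $|\partial_kw_k|$ bounded by a polynomial in $Z$. No
continuity in the other variables is required. We call the family
$(w_k)$ \emph{admissible} if
\begin{enumerate}
\item[(A1)] $w_k=w_{k^-}$ when $Z_k=0$, where $w_{k^-}=0$ for minimal $k$,
and
\item[(A2)] $w_k=L_k$ when $X_k\ge t$.
\end{enumerate}

\begin{thm}\label{thm:var}
For every admissible family,
\[
  K_t(a)\ \le\ \sum_{k=1}^n\bbe\big[(\partial_kw_k)^2\,\one\{X_k<t\}\big].
\]
\end{thm}

\begin{proof}
Let $U$ be locally Lipschitz in $Z_k$ and zero at $Z_k=0$, with $U$ and
$\partial_kU$ of polynomial growth. Put
$\partial_k^*U=\partial_kU-\lambda_kU$. Integration by parts in the single
variable $Z_k$ shows that $\partial_k^*U$ has conditional mean zero given
the other waiting times, and that
\begin{equation}\label{eq:ibp}
  \bbe[F\,\partial_k^*U]=-\bbe[U\,\partial_kF],\qquad
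  \bbe[(\partial_k^*U)^2]=\bbe[(\partial_kU)^2]
\end{equation}
for bounded Lipschitz $F$. The second identity follows from
$(\partial_k^*U)^2=(\partial_kU)^2-\lambda_k\partial_k^*(U^2)$.

Define $W_k$ by $W_k=0$ at $Z_k=0$ and
$\partial_kW_k=\one\{X_k<t\}\,\partial_kw_k$, and put $U_k=a_kZ_k-W_k$. As
$\gamma_k$ does not depend on $Z_k$, condition (A2) gives
$\partial_kw_k=a_k$ when $X_k>t$. So, by (A1),
\[
  w_k-w_{k^-}=W_k+a_k\ell_k,
\]
where $\ell_k$ is the length of $[Y_k,X_k]\cap[t,\infty)$. If $X_m\ge t$,
then summing along $\gamma_m$ and using $w_m=L_m$ yields
\begin{equation}\label{eq:small}
  \Big|\sum_{k\in\gamma_m}U_k\Big|
  =\Big|\sum_{k\in\gamma_m}a_k\ell_k\Big|
  \le(X_m-t)\max_k|a_k| .
\end{equation}

Let $\phi$ equal one on $(-\infty,t]$, zero on $[t+\epsilon,\infty)$, and
be linear in between. For a genotype $S$, set
$F_\epsilon=\prod_{m\in S}\phi(X_m)\prod_{m\notin S}(1-\phi(X_m))$. By
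(\ref{eq:path}), (\ref{eq:ibp}), and (\ref{eq:small}),
\begin{align*}
  \Big|\bbe\Big[F_\epsilon\sum_k\partial_k^*U_k\Big]\Big|
  &\le\sum_m\bbe\Big[\,|\phi'(X_m)|\,
       \Big|\sum_{k\in\gamma_m}U_k\Big|\,\Big]\\
  &\le\max_k|a_k|\sum_m\Prob(t<X_m<t+\epsilon).
\end{align*}
As $\epsilon\to0$, the right side tends to zero and $F_\epsilon$ tends to
$\one\{G_t=S\}$. Hence $\bbe[\sum_k\partial_k^*U_k\mid G_t]=0$.

The score of $Z$ in direction $a$ is
$\sum_ka_k(1-\lambda_kZ_k)=\sum_k\partial_k^*(a_kZ_k)$. The score of $G_t$
is its conditional expectation, and so equals
$\bbe[\sum_k\partial_k^*W_k\mid G_t]$. The term $\partial_k^*W_k$ is a
function of $Z_1,\dots,Z_k$ with mean zero given $Z_1,\dots,Z_{k-1}$.
These terms are therefore orthogonal, and Jensen's inequality and
(\ref{eq:ibp}) give $K_t(a)\le\sum_k\bbe[(\partial_kW_k)^2]$.
\end{proof}

Our first application concerns a single rate. Let
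$d_i=|\{k:k\succeq i\}|$.

\begin{thm}\label{thm:single}
For every poset, all rates, and every mutation $i$,
\[
  \rho_i\ \le\ 1+\min\big\{\lambda_i,\sqrt{2d_i}\big\}.
\]
If $i$ is maximal, then $\rho_i<2\zeta(3)$, and this constant is optimal.
\end{thm}

\begin{proof}
Let $a$ be the $i$th unit vector. For $\beta\ge0$, the family
\[
  w_k=\one\{i\in\gamma_k\}\,Z_i\,e^{-\beta(t-X_k)_+}
\]
is admissible. When $X_k<t$, the derivative $\partial_kw_k$ is
$e^{-\beta(t-X_k)}$ times $1+\beta Z_i$ if $k=i$, and times
$\beta Z_i\one\{i\in\gamma_k\}$ otherwise. For $k\succeq i$,
\[
  \int_{X_k}^\infty e^{-t}e^{-2\beta(t-X_k)}\,dt
  =\frac{e^{-X_k}}{1+2\beta}\le\frac{e^{-X_i}}{1+2\beta}.
\]
So Theorem~\ref{thm:var} and (F1) give
\[
  K_{ii}\le\frac{f_i}{1+2\beta}\,
    \bbe_i\big[1+2\beta Z_i+d_i\beta^2Z_i^2\big]
  =\frac{f_i}{1+2\beta}
    \Big(1+\frac{2\beta}{\mu_i}+\frac{2d_i\beta^2}{\mu_i^2}\Big).
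\]
For $\beta=0$ this is $(1+\lambda_i)v_i$. For $\beta=\mu_i/\sqrt{2d_i}$,
replacing $1+2\beta$ by $2\beta$ bounds it by $(1+\sqrt{2d_i})v_i$. Now
apply (\ref{eq:rho}).

If $i$ is maximal, then $G_t$ is a function of $(Z_j)_{j\ne i}$ and of
$\one\{X_i\le t\}$. Given the former, this indicator has mean $1-e^{-x}$
with $x=\lambda_i(t-Y_i)_+$. Its information about $\log\lambda_i$ is
$x^2/(e^x-1)$, or zero if $x=0$. By (\ref{eq:theta}) and the substitution
$u=\mu_i\tau$,
\[
  \rho_i\le\frac{\bbe[e^{-Y_i}]}{v_i}\int_0^\infty
    \frac{(\lambda_i\tau)^2e^{-\tau}}{e^{\lambda_i\tau}-1}\,d\tau
  =\int_0^\infty\frac{\theta_iu}{1-e^{-\theta_iu}}\;ue^{-u}\,du ,
\]
with equality if $n=1$. The last integral is strictly increasing in
$\theta_i$. As $\theta_i\to1$, it tends to
$\int_0^\infty u^2/(e^u-1)\,du=2\zeta(3)$.
\end{proof}

\begin{rmk}
The choice $\beta=0$ gives the bound obtained by revealing the whole path
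up to time $T$. For $d_i=1$, the general bound $1+\sqrt2=2.414\ldots$ is
within half a percent of the optimal value $2\zeta(3)=2.404\ldots$.
\end{rmk}

\begin{ex}
In Example~\ref{ex:run}, we have $d_1=2$ and $d_2=3$. Whatever the rates,
$\rho_1\le3$, $\rho_2<3.45$, and $\rho_3,\rho_4<2.41$.
\end{ex}

Next we consider arbitrary functions of the rates, such as the expected
waiting time to a genotype. The difficulty is that a critical path
prefers unusually long waiting times, and the strength of this preference
depends on the poset. We compensate for it by measuring paths in a length
that gives such waiting times extra weight. Define
\[
  \tZ_j=Z_j(1+\mu_jZ_j),\qquad
  D_j=\partial_j\tZ_j=1+2\mu_jZ_j,\qquad
  A_{ik}=\sum_{j\in\gamma_k,\ j\succeq i}\tZ_j\quad(i\in\gamma_k).
\]
Then $A_{ik}\ge X_k-Y_i\ge Z_i$, and $\bbe_k[D_k^2]=13$ by (F1). Given an
admissible family for each $t$, Theorem~\ref{thm:var} implies
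\begin{equation}\label{eq:int}
  K(a)\le\sum_{k=1}^n\bbe\Big[e^{-X_k}
    \int_{X_k}^\infty(\partial_kw_k)^2\,dt\Big].
\end{equation}
We also use Hilbert's inequality \citep[Theorem~316]{HLP}: the operator
that sends $g$ to $u\mapsto\int_0^\infty g(x)/(u+x)\,dx$ has norm at most
$\pi$ on $L^2(0,\infty)$.

\begin{thm}\label{thm:all}
For every poset on $n$ elements and all rates, $K(a)\le193\,n\,I(a)$ for
all $a$. Equivalently, $\rho(c)\le193\,n$ for all $c\ne0$.
\end{thm}

\begin{proof}
Take
\[
  w_k=\sum_{i\in\gamma_k}a_iZ_i\min\Big\{1,\frac{A_{ik}}{t-Y_i}\Big\},
\]
where the minimum is read as one if $Y_i\ge t$. Condition (A1) is clear,
and (A2) follows from $A_{ik}\ge X_k-Y_i$. Fix $k$ and put
$h_i(t)=\one\{t>Y_i+A_{ik}\}/(t-Y_i)$. When $X_k<t$,
\begin{equation}\label{eq:two}
  \partial_kw_k=a_k\min\Big\{1,\frac{\tZ_k}{t-Y_k}\Big\}
    +D_k\sum_{i\in\gamma_k}a_iZ_ih_i(t).
\end{equation}
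Since $Z_ih_i\le1$, the growth condition holds and the family is
admissible.

Let $\sigma_k=\sum_{i\in\gamma_k}a_i^2/\mu_i$. We bound the norms of the
two terms of (\ref{eq:two}) in $L^2(X_k,\infty)$. As
$4\mu_k\tZ_k\le D_k^2$, the first has squared norm at most
$2a_k^2\tZ_k\le D_k^2\sigma_k/2$.

For the second, let $i\preceq j$ lie on $\gamma_k$. Then
$A_{ik}-A_{jk}\ge Y_j-Y_i$, and the substitution $t=Y_i+A_{ik}+u$ gives
\[
  \int h_ih_j\,dt\le\int_0^\infty\frac{du}{(u+A_{ik})(u+A_{jk})}.
\]
The intervals $(A_{ik}-\tZ_i,A_{ik}]$, $i\in\gamma_k$, are disjoint. Let
$g$ equal $|a_i|Z_i/\tZ_i$ on the interval of $i$, and zero outside these
intervals. Then
\begin{align*}
  \int\Big(\sum_{i\in\gamma_k}a_iZ_ih_i\Big)^2dt
  &\le\int_0^\infty\Big(\sum_{i\in\gamma_k}
       \frac{|a_i|Z_i}{u+A_{ik}}\Big)^2du
   \le\int_0^\infty\Big(\int_0^\infty\frac{g(x)}{u+x}\,dx\Big)^2du\\
  &\le\pi^2\sum_{i\in\gamma_k}\frac{a_i^2Z_i^2}{\tZ_i}
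   \le\pi^2\sigma_k .
\end{align*}
Altogether,
$\int_{X_k}^\infty(\partial_kw_k)^2\,dt\le(\pi+2^{-1/2})^2D_k^2\sigma_k$.
Every possible value of $\gamma_k$ is a chain with top element $k$. So
Proposition~\ref{prop:lower} gives the deterministic bound
\[
  f_k\sigma_k\le\sum_{i\in\gamma_k}v_ia_i^2\le I(a).
\]
By (\ref{eq:int}), $K(a)\le13(\pi+2^{-1/2})^2\,n\,I(a)\le193\,n\,I(a)$.
\end{proof}

The eigenvalues of $I^{-1}K$ are the gains in the principal directions,
and we have just bounded the largest one. Their mean has its own
interpretation. Suppose that we estimate the rates efficiently from $N$
genotypes and use them to predict the distribution of $(G,T)$. Then $2N$
times the Kullback--Leibler error has a limit distribution, whose mean is
$\tr(I^{-1}K)$ for undated genotypes and $n$ for dated ones.

\begin{thm}\label{thm:avg}
There is an absolute constant $C$ such that, for every poset on $n\ge2$
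elements and all rates,
\[
  \frac1n\sum_{i=1}^n\rho_i\le C\log n
  \qquad\text{and}\qquad
  \frac1n\,\tr(I^{-1}K)\le C\log n .
\]
\end{thm}

In the proof, we charge the contribution of a pair $i\prec k$ to the
later mutation $k$. The charges along $\gamma_k$ then form a harmonic
sum. To keep the logarithm independent of the rates, we avoid using
mutations that are much faster than $i$.

\begin{proof}
Below, $O(\cdot)$ hides absolute constants only. Fix $i$, and call
$j\succ i$ \emph{fast} for $i$ if $\mu_j>n^2\mu_i$. For $i\in\gamma_k$, let
$B_{ik}$ be the part of the sum $A_{ik}$ that comes from fast elements,
and let
\[
  M_{ik}=2\max\{A_{ik}-B_{ik},\,B_{ik}\}\ \ge\ A_{ik}.
\]
As in the previous proof, the family
\[
  w^i_k=\one\{i\in\gamma_k\}\,Z_i\min\Big\{1,\frac{M_{ik}}{t-Y_i}\Big\}
\]
is admissible for the $i$th unit vector. Put
\[
  r_{ik}=\frac1{v_i}\,\bbe\Big[e^{-X_k}
     \int_{X_k}^\infty(\partial_kw_k^i)^2\,dt\Big],\qquad
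  r_i=\sum_{k\succeq i}r_{ik}.
\]
We claim that
\begin{equation}\label{eq:sum}
  \sum_ir_i=O(n\log n).
\end{equation}

First let $k=i$. Since $M_{ii}=2\tZ_i$ and $Z_iD_i\le2\tZ_i$, we have
$0\le\partial_iw_i^i\le3\min\{1,M_{ii}/(t-Y_i)\}$. The integral of its
square is at most $36\tZ_i$, so $r_{ii}\le36\mu_i\bbe_i[\tZ_i]=108$.

For $k\succ i$ with $i\in\gamma_k$, we have
$0\le\partial_kM_{ik}\le2D_k$ and
\begin{equation}\label{eq:pair}
  \int_{X_k}^\infty(\partial_kw_k^i)^2\,dt
  =\frac{Z_i^2(\partial_kM_{ik})^2}{M_{ik}} .
\end{equation}
Suppose that $k$ is fast for $i$. Then $\partial_kM_{ik}=0$ unless
$B_{ik}\ge A_{ik}-B_{ik}$. In that case $Z_i\le B_{ik}$ and
$M_{ik}=2B_{ik}$, so (\ref{eq:pair}) is at most $2D_k^2B_{ik}$. Using
$X_k\ge X_i$, we get
\[
  r_{ik}\le2\mu_i\sum_{j\text{ fast for }i}\bbe_i[D_k^2\tZ_j].
\]
For fast $j$, the variable $\mu_jZ_j$ is exponential with mean
$\mu_j/\lambda_j\le2$ under $\bbe_i$, by (F1). The Cauchy--Schwarz
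inequality gives $\bbe_i[D_k^2\tZ_j]=O(1/\mu_j)=O(1/(n^2\mu_i))$. Hence
$r_{ik}=O(1/n)$, and all fast pairs together contribute $O(n)$.

For the remaining pairs, fix $k$ and let
\[
  H_k=\{i\prec k:\mu_k\le n^2\mu_i\},\qquad R_k=\sum_{i\in H_k}\tZ_i .
\]
Combining (\ref{eq:pair}) with $\mu_iZ_i^2\le\tZ_i$, $M_{ik}\ge A_{ik}$,
and $f_i\ge f_k$ yields
\[
  \sum_{i\in H_k}r_{ik}\le4\,\bbe_k\Big[D_k^2
    \sum_{i\in H_k\cap\gamma_k}\frac{\tZ_i}{A_{ik}}\Big].
\]
List $H_k\cap\gamma_k$ as $i_1\succ i_2\succ\cdots$, and set $s_0=\tZ_k$
and $s_l=s_{l-1}+\tZ_{i_l}$. Then $A_{i_lk}\ge s_l$, so the $l$th term of
the inner sum is at most $(s_l-s_{l-1})/s_l\le\log(s_l/s_{l-1})$. The
inner sum is therefore at most
\[
  \log\Big(1+\frac{R_k}{\tZ_k}\Big)
  \le\log(1+\mu_kR_k)+\log\Big(1+\frac1{\mu_kZ_k}\Big).
\]
By (F1) and Jensen's inequality,
\[
  \sum_{i\in H_k}r_{ik}\le52\log\big(1+\mu_k\bbe_k[R_k]\big)+O(1).
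\]
Now condition on an order of the $n+1$ events in which $k$ precedes
sampling. By (F2), each $Z_i$ with $i\prec k$ is then a sum of at most $n$
independent exponential gaps, each of rate at least $\mu_i$. Thus
$\bbe_k[Z_i]\le n/\mu_i$ and $\bbe_k[Z_i^2]\le n(n+1)/\mu_i^2$. It follows
that $\mu_k\bbe_k[R_k]\le n^4(n+2)$, and summing over $k$ proves
(\ref{eq:sum}).

By (\ref{eq:rho}) and (\ref{eq:int}), $\rho_i\le r_i$, which gives the
first assertion. For the second, let $a$ be supported on an antichain.
The family $w_k=\sum_ia_iw_k^i$ is admissible for $a$. At most one term
of this sum is present, because $\gamma_k$ is a chain. So (\ref{eq:int})
gives $K(a)\le\sum_ia_i^2v_ir_i$. This applies to the unit vectors and to
every value of the vector $b$ in Proposition~\ref{prop:sigma}. Therefore
\[
  \tr(I^{-1}K)\le\tr(\Sigma K)
  =\sum_i\frac{K_{ii}}{f_i}+\bbe[K(b)]
  \le\sum_i\Sigma_{ii}v_ir_i=\sum_ir_i . \qedhere
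\]
\end{proof}

\section{Chains}

In this section, we show that the orders in Theorems~\ref{thm:single}
and~\ref{thm:all} cannot be improved. Let $P$ be the chain
$1\prec\cdots\prec n$. By Proposition~\ref{prop:lower},
$I=\mathrm{diag}(v_1,\dots,v_n)$. By the chain rule for Fisher
information, $K-I$ is the expected information in the conditional
distribution of $T$ given $G$. For $1\le k\le n$, fact (F2) shows that,
given $|G|=k-1$, the time $T$ is a sum of independent exponential
variables with rates $\mu_1,\dots,\mu_k$.

The square root arises when one slow step is followed by $n-1$ steps that
are $\sqrt n$ times faster. Together, the fast steps last about $\sqrt n$
times as long as the slow one, but they add no more variance than it has.
A dated genotype taken anywhere in this stretch still carries information
about the slow step.

\begin{thm}\label{thm:sharp}
For the chain on $n\ge2$ elements, in which $d_1=n$,
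\[
  \sup_\lambda\rho_1\ge\frac{\sqrt n+3}{5}
  \qquad\text{and}\qquad
  \sup_\lambda\max_{c\ne0}\rho(c)\ge\frac{n+3}{2}.
\]
\end{thm}

\begin{proof}
Write $m_j=1/\mu_j$. Choose the rates so that $m_1=\epsilon$ and
$m_j=\delta=\epsilon/\sqrt n$ for $j\ge2$. Condition on $|G|=k-1$, where
$k\le n$. The cumulants of $T$ are then
$\kappa_r=(r-1)!\sum_{j\le k}m_j^r$. Consider the statistic
\[
  h=(T-\kappa_1)^2-2\delta(T-\kappa_1),
\]
with its coefficients frozen at the chosen rates. The derivative of its
mean with respect to $m_j$ is $2(m_j-\delta)$ for $j\le k$, and zero for
$j>k$. So it vanishes unless $j=1$, and the derivative in direction $a$
is $-2(\epsilon-\delta)\theta_1\epsilon a_1$. Since
$\kappa_2\le2\epsilon^2$, $\kappa_3\ge2\delta\kappa_2$, and
$\kappa_4\le6\epsilon^2\kappa_2$, the variance of $h$ is
\[
  \kappa_4+2\kappa_2^2-4\delta\kappa_3+4\delta^2\kappa_2\le20\epsilon^4 .
\]
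By the Cram\'er--Rao inequality, the conditional information in direction
$a$ is at least $\theta_1^2(1-n^{-1/2})^2a_1^2/5$. Moreover,
$\Prob(|G|<n)\ge1-(1-\delta)^n$ and $v_1=\theta_1\epsilon$. Hence, for all
$a$,
\[
  K(a)\ge v_1a_1^2\Big(1+\frac{\theta_1(1-n^{-1/2})^2}{5}\cdot
     \frac{1-(1-\delta)^n}{\epsilon}\Big).
\]
As $(K^{-1})_{11}=\max_{a\ne0}a_1^2/K(a)$ and $(I^{-1})_{11}=1/v_1$, the
expression in parentheses is a lower bound for $\rho_1$. As
$\epsilon\to0$, it tends to
$1+\sqrt n\,(1-n^{-1/2})^2/5\ge(\sqrt n+3)/5$.

For the second claim, let all rates equal $\lambda$, and let
$a=(1,\dots,1)$. The event $|G|=k-1$ has probability $\theta^{k-1}/\mu$.
Given this event, $T$ has a gamma distribution with shape $k$ and rate
$\mu$, whose information about $\log\lambda$ is $k\theta^2$. Since
$\max_c\rho(c)$ is the largest eigenvalue of $I^{-1}K$,
\[
  \max_{c\ne0}\rho(c)\ge\frac{K(a)}{I(a)}
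  \ge1+\frac{\sum_{k=1}^nk\,\theta^{k+1}}{\sum_{k=1}^n\theta^k}.
\]
The right side tends to $(n+3)/2$ as $\lambda\to\infty$.
\end{proof}

\section{Applications}

Theorem~\ref{thm:single} can be evaluated from the Hasse diagram alone,
before any rate has been estimated. Table~\ref{tab:app} does so for the
four posets selected in the arXiv version of \citet{BS}.

\begin{table}[h!]
  \centering\footnotesize
  \begin{tabular}{lrrlr}
    \hline
    \bf System & \bf Mutations & \bf Largest $d_i$ & \bf Attained by
      & \bf Bound on all $\rho_i$\\ \hline
    Prostate cancer & 9 & 4 & $4q+$ & 3.83\\
    Colon cancer & 12 & 1 & all genes & 2.41\\
    Breast cancer & 9 & 2 & \emph{CUBN}, \emph{OBSCN}, \emph{TP53} & 3.00\\
    HIV drug resistance & 7 & 4 & 70R & 3.83\\ \hline
  \end{tabular}
  \medskip
  \caption{Upper bounds on the gain for individual rates, valid for all
  values of the rates.}
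  \label{tab:app}
\end{table}

The HIV poset consists of the chain 215Y $\prec$ 41L $\prec$ 210W and of
a second component, in which 67N and 219Q both lie above 70R and below
69D. The gain is less than $2.41$ for 210W and 69D. It is at most $3$ for
41L, 67N, and 219Q, less than $3.45$ for 215Y, and less than $3.83$ for
70R.

All bounds in the table are smaller than four. Thus, if one of these
models holds, recording the sampling times cannot halve the asymptotic
standard error of any rate. The same is true of every proxy for the
sampling time whose conditional distribution given $(G,T)$ does not
involve $\lambda$, since the information cannot then exceed $K$. This
includes the clock of \citet{Gotovos}, however many independent
mutations it uses.

\section{Discussion}

In a CT-CBN with a given poset, missing sampling times can always be made
up for by a larger sample, and the required factor is bounded uniformly
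in the rates. Its worst-case order is $n$ for a general function of the
rates and $\sqrt d$ for a single rate. For individual rates, a large gain
requires a mutation that is fast compared to sampling and has many
successors. By Theorem~\ref{thm:avg}, only a small fraction of the rates
in a model can have a gain much larger than $\log n$.

Neither the conjunctive structure nor the assumption on the sampling
time can simply be dropped. Without the former, undated genotypes need
not determine the parameters \citep{Gotovos}. For the latter, take one
mutation of rate one, and let $\log T$ be normal with mean zero and large
variance $s^2$. The probability of the mutation tends to $1/2$, and its
derivative in $\log\lambda$ is $O(1/s)$, so $I=O(s^{-2})$. On the other
hand, $K=\bbe[T^2/(e^T-1)]$ is of order $1/s$, and the gain is unbounded.
Our results are also asymptotic in the sample size, and they assume a
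known poset and error-free genotypes. They do not measure the value of
sampling times for checking these assumptions.

We have not determined whether the logarithm in Theorem~\ref{thm:avg} is
necessary. Our admissible families spread the effect of changing a rate
over later mutations only. Using earlier mutations as well might give a
constant, but the critical path to a mutation is in general not known
until its last predecessor has occurred. The optimal constants in front
of $\sqrt d$ and $n$ also remain open.

\end{document}
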